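\documentclass[letterpaper,journal,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,braket,cite}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newcommand{\nb}{\bar{n}_\mathrm{B}}
\newcommand{\ccov}{c_\mathrm{cov}}
\newcommand{\crel}{c_\mathrm{rel}}
\newcommand{\cent}{c_\mathrm{ent}}
\newcommand{\dc}{\delta_\mathrm{C}}
\newcommand{\hr}{\hat{\rho}}
\newcommand{\hs}{\hat{\sigma}}
\newcommand{\hth}{\hat{\tau}}
\newcommand{\hU}{\hat{U}}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Covert Entanglement Generation over Bosonic Channels: A Corrected Capacity with a Short Proof}
\author{Claude}
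\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider covert signaling over the lossy thermal-noise bosonic channel with transmittance $0<\eta<1$ and thermal photon number $\nb>0$. The parties share a classical key of unrestricted length, but have neither prior entanglement nor feedback. The main theorem of Anderson \emph{et al.} (arXiv:2506.09474) asserts that the covert entanglement-generation capacity $L_{\rm EG}$ then equals the covert classical capacity. We show that this is false for every such channel, and that $L_{\rm EG}=0$ when $\eta\le(2\nb+1)/(2\nb+2)$. The correct value is their covertness constant times the quantum capacity per photon, a regularized quantity for which we give a closed-form upper bound. The proof is short: a secret passive interferometer makes any code covert, provided that it obeys a photon budget. The same argument proves their covert secrecy capacity theorem in full, with perfect secrecy. Our codes use $\mathcal{O}(\sqrt n\log n)$ key bits for $n$ channel uses.
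\end{abstract}

\section{Introduction}

A transmission from Alice to Bob is covert if a warden, Willie, can hardly tell it from silence. On many noisy channels this requirement leads to a \emph{square root law}: $n$ channel uses carry on the order of $\sqrt n$ bits \cite{bash13,bloch16,wang16,bash15}. For the lossy thermal-noise bosonic channel with transmittance $\eta$ and thermal photon number $\nb$, the optimal constant for classical messages is $\ccov\crel$ \cite{bullock20,gagatsos20}, where
\begin{align}
\ccov&=\frac{\sqrt{2\eta\nb(1+\eta\nb)}}{1-\eta},\label{eq:ccov}\\
\crel&=\eta\log\left(1+\frac{1}{(1-\eta)\nb}\right).\label{eq:crel}
\end{align}
Anderson \emph{et al.} \cite{anderson} state two further theorems for parties who share a classical key. Their Theorem~1 says that the covert secrecy capacity is $L_{\rm sec}=\ccov\crel$. Their main result, Theorem~2, says that the covert entanglement-generation capacity is also $L_{\rm EG}=\ccov\crel$.

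\subsection{Motivation}\label{sec:motivation}

Our aim was a simpler proof of \cite[Thm.~2]{anderson}. \emph{That theorem cannot be proved as stated, because it is false.}

Take $\eta=1/2$ and $\nb=1$. The channel from Alice to Bob is then the same as heterodyne detection, with outcome $z$, followed by preparation of the coherent state $\ket{z/\sqrt2}$. Indeed, both send a coherent state $\ket\alpha$ to a thermal state of mean photon number $1/2$ displaced by $\alpha/\sqrt2$. Hence Alice and Bob end in a separable state, whatever code and classical key they use. A separable state has fidelity at most $1/M$ with a maximally entangled state of Schmidt rank $M$. Thus $L_{\rm EG}=0$, whereas $\ccov\crel=\sqrt{3/2}\,\log3>0$.

We therefore determine the true capacity in the model of \cite{anderson}, by an argument that also simplifies the proof of its valid Theorem~1.

\subsection{Prior Work and Research Gap}

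The achievability proofs in \cite{gagatsos20,anderson} place a weak coherent state in every mode. Since the input ensemble changes with $n$, ordinary coding theorems do not apply. These proofs use one-shot position-based coding, Berry--Esseen estimates, and expansions of the moments of the log-likelihood operator. To these, \cite{anderson} adds a one-shot secrecy bound, energy-constrained continuity of entropy, derandomization, and expurgation.

The alternative is sparse signaling, which runs an ordinary code on a secret subset of the modes \cite{arrazola16,anderson25isit}. Its detectability depends on more than the mean photon number of the signal, so for a general signal state it does not attain $\ccov$ \cite{tan26}.

For finite-dimensional channels whose entire environment is held by Willie, Kimelfeld, Bash, and Pereg \cite{kimelfeld} give a keyless covert entanglement-generation capacity. Their formula subtracts a term for leakage to the environment, and our counterexample does not apply to it.

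Several of our ingredients come from earlier work. The limit on Alice's photon number is due to \cite{bullock20}, and our classical converse is that of \cite{gagatsos20}. One-time pads are used for covert secrecy in \cite{bloch16,kimelfeld}. Capacity per unit cost, and its attainment by on-off keying, are due to Verd\'u \cite{verdu90}; the quantum versions are due to Ding, Pavlichin, and Wilde \cite{ding19}. Symmetry under passive interferometers has been exploited in quantum key distribution \cite{leverrier13} and against jamming \cite{jam26}.

Our upper bound uses the ideas of symmetric side channels and degradable extensions \cite{ssw08,ss08,fkg21}. The closest result is by Zhuang \cite[Cor.~2]{zhuang26}, who uses a degradable extension to find the low-noise behavior of the non-covert quantum capacity per photon. We do not claim to improve on those bounds numerically.

\subsection{Our Contributions}

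Assume that $0<\eta<1$ and $\nb>0$, and that the only resource besides the channel is a classical key. We prove the following.
\begin{enumerate}
\item To first order, covertness at level $\dc$ is equivalent to a budget of $\ccov\sqrt{n\dc}$ photons (Lemma~\ref{lem:budget}). The new step is that \emph{every} code that stays below this budget becomes covert behind a secret interferometer. The proof is one likelihood ratio and Jensen's inequality.
\item $L_{\rm sec}=\ccov\crel$, which is \cite[Thm.~1]{anderson} in full (Theorem~\ref{thm:sec}). The coding theorem for a fixed finite-dimensional channel replaces the one-shot analysis.
\item $L_{\rm EG}=\ccov\cent$, where $\cent$ is the supremum of coherent information per photon. Moreover, $\cent<\crel$ for all parameters, so \cite[Thm.~2]{anderson} fails for every channel in this range (Theorem~\ref{thm:eg}).
\end{enumerate}
Our proofs assume no result on covert communication.

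There are two limitations. First, $\cent$ is not a single-letter expression. We bound it in closed form, and the bound has the correct leading term as $\nb\to0$. Second, our key has $\mathcal{O}(\sqrt n\log n)$ bits, while the secrecy code of \cite{anderson} uses $\mathcal{O}(\sqrt n)$. The capacities defined in \cite{anderson} place no limit on the key length.

Section~\ref{sec:prelim} gives the model and the standard results that we use. Section~\ref{sec:limits} derives both capacities and locates the error in \cite{anderson}. Section~\ref{sec:performance} quantifies the correction, and Section~\ref{sec:conclusion} lists open problems. The three lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Logarithms are natural, and $[x]^+=\max(x,0)$. We write $H$ for von Neumann entropy, $D$ for relative entropy, $I(R;B)$ for mutual information, and $I(R\rangle B)=-H(R|B)$ for coherent information. The thermal state with mean photon number $\nu$ is
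\[
\hth_\nu=\sum_{t\ge0}\frac{\nu^t}{(1+\nu)^{t+1}}\proj t .
\]
Its entropy is $g(\nu)=(1+\nu)\log(1+\nu)-\nu\log\nu$.

The mean total photon number of a state $\hr$ is $N(\hr)$. On finitely many modes, $N(\hr)<\infty$ implies $H(\hr)<\infty$. Let $\hat\Pi_E$ project onto total photon number at most $E$. A state \emph{has at most $E$ photons} if it is supported on the range of $\hat\Pi_E$. Reference systems $R$ are finite-dimensional. We abbreviate
\begin{equation}
b=(1-\eta)\nb,\quad w=\eta\nb,\quad \beta=\log(1+1/b).
\end{equation}
Then $\crel=\eta\beta$, and every $n$-mode state $\hs$ satisfies
\begin{equation}\label{eq:cross}
-\tr\left(\hs\log\hth_b^{\otimes n}\right)=ng(b)+\beta\left(N(\hs)-nb\right).
\end{equation}

\subsection{Channel and System Model}

Let $\mathcal{G}_{\kappa,\nu}$ be the channel that sends each coherent state $\ket\alpha$ to $\hth_\nu$ displaced by $\sqrt\kappa\,\alpha$. Alice's mode meets $\hth_{\nb}$ on a beamsplitter of transmittance $\eta$, and Bob and Willie each receive one output. Up to a fixed phase, their channels are
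\[
\mathcal{B}=\mathcal{G}_{\eta,b},\qquad \mathcal{W}=\mathcal{G}_{1-\eta,w}.
\]
A channel is determined by its action on coherent states. We use three standard properties of these channels \cite{weedbrook12,ivan11,caruso06}.

\emph{(G1) Covariance.} A matrix $U\in\mathrm{U}(n)$ defines a passive interferometer by $\hU\ket{\boldsymbol\alpha}=\ket{U\boldsymbol\alpha}$. It conserves total photon number and fixes $\hth_\nu^{\otimes n}$. Hence it commutes with $\mathcal{G}_{\kappa,\nu}^{\otimes n}$.

\emph{(G2) Loss and gain.} The channel $\mathcal{G}_{\kappa,\nu}$ is pure loss, in which each photon survives independently with probability $\kappa/(1+\nu)$, followed by the quantum-limited amplifier $\mathcal{A}_\nu=\mathcal{G}_{1+\nu,\nu}$. On number states,
\begin{equation}\label{eq:amp}
\mathcal{A}_\nu(\proj l)=\sum_{t\ge l}\binom tl\frac{\nu^{t-l}}{(1+\nu)^{t+1}}\proj t .
\end{equation}

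\emph{(G3) Signal and idler.} The isometric extension of $\mathcal{A}_\nu$ is a two-mode squeezer with a vacuum ancilla. The mean photon number of its signal output exceeds that of its idler output by exactly that of the input. The amplifier is degradable: $\mathcal{A}_\nu$ followed by a fixed channel equals the channel to the idler. This degrading channel fixes $\hth_\nu$, since a vacuum input leaves both outputs in that state.

\subsection{Covertness, Secrecy, and Reliability}

We use the criteria of \cite{anderson}. Alice and Bob share a key, uniform on a finite set and unknown to Willie. For a state $\hr$ of $A^n$, let
\[
\Delta(\hr)=D\left(\mathcal{W}^{\otimes n}(\hr)\,\middle\|\,\hth_w^{\otimes n}\right).
\]
This function is convex. A code is \emph{$\dc$-covert} if its input $\hr$, averaged over the key and any message, satisfies $\Delta(\hr)\le\dc$.

A \emph{classical code} of size $M$ maps a key and one of $M$ equiprobable messages to a state of $A^n$. Bob decodes by a key-dependent measurement, and the \emph{error} is the average probability of a wrong decision. The code is \emph{$\delta_{\rm S}$-secret} if Willie's key-averaged states for the $M$ messages all lie within $\delta_{\rm S}$ of one state in trace norm.

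In an \emph{entanglement-generation code} of size $M$, Alice prepares a maximally entangled state $\hat\Phi$ of Schmidt rank $M$. She keeps one half, $R$, and encodes the other into $A^n$. Bob decodes $B^n$ into an $M$-dimensional system $\check R$. Both maps may depend on the key. The \emph{error} is $1-\tr(\hat\Phi\hs_{R\check R})$, where $\hs_{R\check R}$ is the key-averaged final state. Our converse allows Alice to prepare any key-dependent state of $RA^n$.

\subsection{Standard Results}

Besides textbook entropy inequalities and the gentle measurement lemma \cite{wilde17}, we use three published results.

\emph{(F1) Coding theorems} \cite[Chs.~20 and 24]{wilde17}, \cite{devetak05}. Apply a finite-dimensional channel $A\to B$ to a state of $RA$, and let $r,\epsilon>0$. If $R$ is classical and $r<I(R;B)$, then for all large $u$ there is a keyless classical code for $u$ channel uses with size at least $e^{ru}$ and error at most $\epsilon$. For general $R$ and $r<I(R\rangle B)$, the same holds for entanglement-generation codes. Mixed states of $RA$ are allowed here, because $I(R\rangle B)$ is convex.

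\emph{(F2) Continuity} \cite[Lem.~2]{winter16}. If two states of $RB$ satisfy $\frac12\|\hr-\hs\|_1\le\epsilon\le1$, then their values of $H(R|B)$ differ by at most $2\epsilon\log\dim R+g(\epsilon)$, whatever the dimension of $B$.

\emph{(F3) Minimum output entropy} \cite{ghg15}. Every $n$-mode state $\hr$ satisfies $H(\mathcal{B}^{\otimes n}(\hr))\ge ng(b)$. We need this only for the classical converse. It also underlies the converse in \cite{gagatsos20,anderson}.

\section{Fundamental Limits on Covert Secrecy and Entanglement Generation}\label{sec:limits}

Each capacity is a product of two factors: the number of photons that Alice can hide, and what one photon can carry. The first factor does not depend on the task, so one construction serves for both theorems.

\subsection{Covert and Secret Communication}

\begin{definition}
(Covert secrecy capacity). A rate $L$ is achievable if, for all $\epsilon,\delta_{\rm S},\dc>0$ and all sufficiently large $n$, there is a $\dc$-covert, $\delta_{\rm S}$-secret classical code with error at most $\epsilon$ and $\log M\ge L\sqrt{n\dc}$. The supremum of these rates is $L_{\rm sec}$.
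\end{definition}

\begin{theorem}\label{thm:sec}
For $0<\eta<1$ and $\nb>0$, we have $L_{\rm sec}=\ccov\crel$. Every smaller rate is achievable with $\delta_{\rm S}=0$ and $\mathcal{O}(\sqrt n\log n)$ key bits.
\end{theorem}

\begin{IEEEproof}
We use two lemmas. The first turns covertness into a photon budget.

\begin{lemma}\label{lem:budget}
Let $\hr$ be a state of $A^n$, and let $\lambda=(1-\eta)/(1+w)$.

(a) If $\Delta(\hr)\le\dc$, then $N(\hr)\le\ccov\sqrt{n\dc}+\mathcal{O}(1)$.

(b) If $\hr$ has at most $E$ photons, for an integer $E\le n$, then there are $K=n^2(n+1)^{2E}$ passive interferometers $\hU_k$, not necessarily distinct, such that
\begin{equation}\label{eq:hide}
\Delta\left(\frac1K\sum_{k=1}^K\hU_k\hr\,\hU_k^\dagger\right)\le\frac{(E+1/\lambda)^2}{\ccov^2\,n}+\mathcal{O}\!\left(\frac1n\right).
\end{equation}
The implied constants depend only on $\eta$, $\nb$, and, in (a), $\dc$.
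\end{lemma}

The second lemma restates the ordinary coding theorems per photon. It does not involve Willie.

\begin{lemma}\label{lem:code}
Let $\hs$ be a state of $RA^j$ with $0<N(\hs)<\infty$, and let $r,\epsilon>0$. Suppose that, at the output of $\mathcal{B}^{\otimes j}$, either

(i) $R$ is classical and $I(R;B^j)>rN(\hs)$, or

(ii) $I(R\rangle B^j)>rN(\hs)$.

\noindent Then for all large $E$ there is a keyless code on $\mathcal{O}(E)$ modes, with $\log M\ge rE$ and error at most $\epsilon$, whose inputs have at most $E$ photons. It is a classical code in case (i) and an entanglement-generation code in case (ii).
\end{lemma}

The proofs are in Appendices~\ref{ap:budget} and~\ref{ap:code}.

\noindent{\bf Achievability:}
Fix $0<r<\crel$ and $0<\gamma<1$. Let $R$ be a bit that equals one with probability $p$. Alice sends the coherent state of amplitude one if $R=1$ and vacuum otherwise, so her mean photon number is $p$. Bob's state $\hs_1$ for $R=1$ has entropy $g(b)$ and mean photon number $b+\eta$. By \eqref{eq:cross}, $D(\hs_1\|\hth_b)=\eta\beta=\crel$. Dropping the $R=0$ term of the mutual information gives
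\[
I(R;B)/p\ge D\left(\hs_1\,\middle\|\,(1-p)\hth_b+p\hs_1\right).
\]
By lower semicontinuity of $D$, the right side exceeds $r$ for some small $p>0$. Hence Lemma~\ref{lem:code}(i) applies.

\noindent{\bf Construction:}
Take the code of Lemma~\ref{lem:code} with
\begin{equation}\label{eq:E}
E=\left\lfloor(1-\gamma)\ccov\sqrt{n\dc}\right\rfloor .
\end{equation}
It occupies $\mathcal{O}(\sqrt n)$ modes, so for large $n$ we can pad it with vacuum to $n$ modes. Call its codewords $\hr_m$, $m\in\mathbb{Z}_M$, and apply Lemma~\ref{lem:budget}(b) to their average $\hr$.

The key is a uniform pair $(k,k')\in\{1,\dots,K\}\times\mathbb{Z}_M$. To send $m$, Alice transmits $\hU_k\hr_{m+k'}\hU_k^\dagger$. Bob applies $\hU_k^\dagger$, runs the original decoder, and subtracts $k'$.

By (G1), the two interferometers cancel, so the error is still at most $\epsilon$. For every $m$, the key-averaged input is the state on the left of \eqref{eq:hide}. Secrecy is therefore perfect, and Willie's relative entropy is at most $(1-\gamma)^2\dc+o(1)$, which is below $\dc$ for large $n$. The key has $\log_2(KM)=\mathcal{O}(\sqrt n\log n)$ bits, since $\log M=\mathcal{O}(\sqrt n)$ by the converse below. Finally, $\log M\ge rE$. Letting $r\to\crel$ and $\gamma\to0$ gives $L_{\rm sec}\ge\ccov\crel$.

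\noindent{\bf Converse:}
Let $\hr$ be the average input of a $\dc$-covert code with error at most $\epsilon$. For each key value, apply Fano's inequality, the Holevo bound, and (F3). Averaging over the key and using concavity of entropy, we get
\begin{align*}
(1-\epsilon)\log M-\log2&\le H\left(\mathcal{B}^{\otimes n}(\hr)\right)-ng(b)\\
&\le\eta\beta N(\hr).
\end{align*}
The last step is \eqref{eq:cross} together with $D\ge0$. Now apply Lemma~\ref{lem:budget}(a), divide by $\sqrt{n\dc}$, and let $n\to\infty$ and then $\epsilon\to0$.
\end{IEEEproof}

\subsection{Covert Entanglement Generation}

\begin{definition}
(Covert entanglement-generation capacity). A rate $L$ is achievable if, for all $\epsilon,\dc>0$ and all sufficiently large $n$, there is a $\dc$-covert entanglement-generation code with error at most $\epsilon$ and $\log M\ge L\sqrt{n\dc}$. The supremum of these rates is $L_{\rm EG}$.
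\end{definition}

\begin{definition}
(Quantum capacity per photon; cf.~\cite{ding19}). Let
\begin{equation}\label{eq:cent}
\cent=\sup_{j\ge1}\,\sup_{\hat\psi}\frac{I(R\rangle B^j)}{N(\hat\psi)},
\end{equation}
where $\hat\psi$ ranges over pure states of $RA^j$ with $\dim R<\infty$ and $0<N(\hat\psi)<\infty$, and $B^j$ is the output of $\mathcal{B}^{\otimes j}$. Product states show that $\cent\ge0$.
\end{definition}

\begin{theorem}\label{thm:eg}
Let $0<\eta<1$ and $\nb>0$, and put $\theta=[2\eta-1-2(1-\eta)\nb]^+$. With a classical key as the only assistance,
\begin{equation}\label{eq:main}
L_{\rm EG}=\ccov\cent\le\frac\theta\eta\,\ccov\crel<\ccov\crel .
\end{equation}
In particular, $L_{\rm EG}=0$ if $\eta\le(2\nb+1)/(2\nb+2)$.
\end{theorem}

\begin{IEEEproof}
Since $\crel=\eta\beta$ and $\theta<\eta$, the two inequalities in \eqref{eq:main} follow from the next lemma, proved in Appendix~\ref{ap:bound}.

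\begin{lemma}\label{lem:bound}
Every pure state $\hat\psi$ of $RA^n$ with $N(\hat\psi)<\infty$ satisfies $I(R\rangle B^n)\le\theta\beta N(\hat\psi)$.
\end{lemma}

\noindent It remains to prove the equality.

\noindent{\bf Achievability:}
We may assume $\cent>0$. For $0<r<\cent$, Lemma~\ref{lem:code}(ii) gives a code with the budget \eqref{eq:E}. Pad it with vacuum, and apply Lemma~\ref{lem:budget}(b) to its input state on $A^n$. Given the key $k$, Alice applies $\hU_k$ after encoding and Bob applies $\hU_k^\dagger$ before decoding. As before, the error is unchanged, the code is $\dc$-covert for large $n$, and the key has $\mathcal{O}(\sqrt n\log n)$ bits. Let $r\to\cent$ and $\gamma\to0$.

\noindent{\bf Converse:}
A state of $R\check R$ with fidelity $1-\epsilon$ to $\hat\Phi$ satisfies
\begin{equation}\label{eq:fano}
I(R\rangle\check R)\ge(1-2\epsilon)\log M-\log2 .
\end{equation}
To see this, average the state over the local unitaries $\hat V\otimes\hat V^*$. By convexity, this does not increase $I(R\rangle\check R)$. The averaged state has the same fidelity, maximally mixed marginals, and entropy at most $\log2+\epsilon\log M^2$.

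Now take a $\dc$-covert code with error at most $\epsilon$ and average input $\hr$. For each key value, decompose Alice's state of $RA^n$ into pure states. This gives a countable ensemble $\{q_i,\hat\psi_i\}$, where $i$ includes the key. Let $\epsilon_i$ be the error on $\hat\psi_i$, so that $\sum_iq_i\epsilon_i\le\epsilon$. Also, $\sum_iq_iN(\hat\psi_i)=N(\hr)$, which is finite by Lemma~\ref{lem:budget}(a). By \eqref{eq:fano}, data processing, and \eqref{eq:cent},
\[
(1-2\epsilon_i)\log M-\log2\le I(R\rangle B^n)_i\le\cent N(\hat\psi_i).
\]
The last step also holds when $N(\hat\psi_i)=0$, since $\hat\psi_i$ is then a product state. Averaging over $i$ and using Lemma~\ref{lem:budget}(a) gives
\[
(1-2\epsilon)\log M\le\cent\ccov\sqrt{n\dc}+\mathcal{O}(1).
\]
Divide by $\sqrt{n\dc}$, and let $n\to\infty$ and then $\epsilon\to0$.
\end{IEEEproof}

\begin{remark}
The converse holds for any discrete distribution of the key. Public randomness and free classical messages from Alice to Bob can thus be absorbed into the index $i$. Neither restores the value $\ccov\crel$.
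\end{remark}

\begin{remark}
The proof of \cite[Thm.~2]{anderson} fails in its ``code conversion'' step. There, Alice superposes the classical codewords over the keys $k_1,k_2$, and Bob applies
\[
\hat{\mathcal D}=\sum_{m,k_1,k_2}\sqrt{\hat\Omega^{(m,k_1,k_2)}}\otimes\ket m\ket{k_1}\ket{k_2}.
\]
The classical code supplies a measurement $\{\hat\Omega^{(m,k_1,k_2)}\}_m$ for each \emph{fixed} key. Hence $\hat{\mathcal D}^\dagger\hat{\mathcal D}$ is the identity multiplied by the number of keys, and $\hat{\mathcal D}$ is not an isometry. No other measurement can recover both the message and the keys, since the codeword depends on $m$ and the pad $k_2$ only through $m\oplus k_2$.
\end{remark}

\section{Performance Analysis}\label{sec:performance}

By \eqref{eq:main}, the true capacity is at most a fraction $\theta/\eta$ of the value stated in \cite{anderson}. For the transmittances $\eta=0.95$, $0.8$, and $0.65$ plotted there, it is zero once $\nb$ reaches $9$, $3/2$, and $3/7$, respectively. At low noise the fraction $\theta/\eta$ is asymptotically exact. The estimate of $\cent$ behind this is known \cite[Cor.~2]{zhuang26}; we include a short derivation.

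\begin{corollary}
For fixed $0<\eta<1$,
\[
\lim_{\nb\to0}\frac{L_{\rm EG}}{\ccov\crel}=\frac{[2\eta-1]^+}{\eta}.
\]
\end{corollary}

\begin{IEEEproof}
Theorem~\ref{thm:eg} gives the upper bound and settles $\eta\le1/2$. For $\eta>1/2$, send half of a two-mode squeezed vacuum with mean photon number $b$. Bob receives $\hth_{(1+\eta)b}$. Put $\mu=\eta/(1+b)$. In the dilation given by (G2), the environment consists of a loss mode and an idler, with mean photon numbers $(1-\mu)b$ and $b+\mu b^2$. By subadditivity and $g(x)=x\log(1/x)+\mathcal{O}(x)$, the coherent information is at least
\begin{multline*}
g((1+\eta)b)-g((1-\mu)b)-g(b+\mu b^2)\\
=(2\eta-1)\,b\log(1/b)+\mathcal{O}(b).
\end{multline*}
To make $R$ finite-dimensional, truncate the Schmidt decomposition. This lowers both environment photon numbers, and Bob's entropy is lower semicontinuous, so the bound holds in the limit of large cutoff. Hence $\cent\ge(2\eta-1)\log(1/b)-\mathcal{O}(1)$. Divide by $\crel=\eta\log(1/b)+o(1)$.
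\end{IEEEproof}

The region $\theta=0$ is exactly where $\mathcal{B}$ is antidegradable \cite{lami19}. Recent preprints (see \cite[Thm.~5]{ahmed26} and the references there) find positive coherent information everywhere outside it. With Theorem~\ref{thm:eg}, their result gives $L_{\rm EG}>0$ whenever $\theta>0$. None of our proofs relies on it.

\section{Conclusion}\label{sec:conclusion}

With a classical key of unrestricted length, covertness over the bosonic channel amounts to a photon budget. The covert secrecy and entanglement-generation capacities are $\ccov$ times the corresponding capacities per photon. For secret messages this confirms the formula of \cite{anderson}. For entanglement it gives a strictly smaller value for all $0<\eta<1$ and $\nb>0$.

We leave two questions open. The first is the exact evaluation of $\cent$ when $\theta>0$, a problem that no longer involves the warden. The second is whether $\mathcal{O}(\sqrt n)$ key bits suffice to achieve $L_{\rm EG}$.

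\appendices

\section{Covertness as a Photon Budget}\label{ap:budget}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:budget}]
Let $T$ denote Willie's total photon count.

\noindent{\bf Part (a):}
Under the input $\hr$, we have $\mathbb{E}T=nw+(1-\eta)N(\hr)$, which may a priori be infinite. Under vacuum input, $T$ is a sum of $n$ independent geometric variables, so $\mathbb{E}_0e^{sT}=(1-w(e^s-1))^{-n}$ for small $s>0$. Data processing and the variational inequality for classical relative entropy give
\begin{align*}
s\,\mathbb{E}T&\le\dc+\log\mathbb{E}_0e^{sT}\\
&=\dc+n\left(ws+\tfrac12w(1+w)s^2+\mathcal{O}(s^3)\right).
\end{align*}
Choosing $s=\sqrt{2\dc/(nw(1+w))}$ yields
\[
(1-\eta)N(\hr)\le\sqrt{2w(1+w)n\dc}+\mathcal{O}(1).
\]

\noindent{\bf Part (b), Haar average:}
Let $\hr_{\rm av}=\int\hU\hr\,\hU^\dagger\,dU$, with Haar measure on $\mathrm{U}(n)$. Let $\hat\pi_l$ be the maximally mixed state on the $l$-photon subspace $\mathrm{Sym}^l(\mathbb{C}^n)$, which has dimension $\binom{n+l-1}{l}$. These subspaces are inequivalent irreducible representations of $\mathrm{U}(n)$. By Schur's lemma, every invariant state is a mixture of the $\hat\pi_l$.

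By (G2), $\mathcal{W}$ is pure loss with survival probability $\lambda$, followed by $\mathcal{A}_w$. By (G1), the loss takes $\hr_{\rm av}$ to an invariant state $\sum_lp_l\hat\pi_l$. The law $(p_l)$ is a mixture of binomial laws with at most $E$ trials and success probability $\lambda$. Therefore
\begin{equation}\label{eq:moment}
\sum_lp_l\,l(l+1)\le\lambda^2E^2+2\lambda E\le(\lambda E+1)^2 .
\end{equation}

By \eqref{eq:amp}, $\mathcal{A}_w^{\otimes n}(\hat\pi_l)$ is diagonal in the number basis. It gives the counts $(t_1,\dots,t_n)$, with sum $T$, the probability
\[
\binom{n+l-1}{l}^{-1}\frac{w^{T-l}}{(1+w)^{T+n}}\sum_{l_1+\dots+l_n=l}\ \prod_{i=1}^n\binom{t_i}{l_i}.
\]
The sum equals $\binom Tl$ by Vandermonde's identity. The state $\hth_w^{\otimes n}$ gives the same counts the probability $w^T/(1+w)^{T+n}$. The likelihood ratio is thus
\[
\frac{\binom Tl}{\binom{n+l-1}{l}w^l}=\prod_{i=0}^{l-1}\frac{T-i}{w(n+i)} .
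\]
Under $\mathcal{A}_w^{\otimes n}(\hat\pi_l)$ we have $T\ge l$ and $\mathbb{E}T=l+w(n+l)$. Applying Jensen's inequality to the logarithm of each factor gives
\begin{align*}
D\left(\mathcal{A}_w^{\otimes n}(\hat\pi_l)\middle\|\hth_w^{\otimes n}\right)
&\le\sum_{i=0}^{l-1}\log\left(1+\frac{(1+w)(l-i)}{w(n+i)}\right)\\
&\le\frac{1+w}{wn}\cdot\frac{l(l+1)}2 .
\end{align*}
By convexity and \eqref{eq:moment},
\begin{equation}\label{eq:haar}
\Delta(\hr_{\rm av})\le\frac{(1+w)(\lambda E+1)^2}{2wn}=\frac{(E+1/\lambda)^2}{\ccov^2\,n}.
\end{equation}

\noindent{\bf Part (b), finite key:}
The range of $\hat\Pi_E$ has dimension $\binom{n+E}{E}\le d$, where $d=(n+1)^E$. The orbit of $\hr$ is compact, so Carath\'eodory's theorem gives $\hr_{\rm av}=\sum_{i=1}^{d^2}a_i\hat V_i\hr\,\hat V_i^\dagger$ for some probabilities $a_i$ and interferometers $\hat V_i$.

Form a list of length $K=n^2d^2$ by entering each $\hat V_i$ exactly $\lceil(K-d^2)a_i\rceil$ times and filling any remaining places with the identity. Averaging $\hr$ over this list gives $(1-n^{-2})\hr_{\rm av}+n^{-2}\hs$, where $\hs$ is a state with at most $E\le n$ photons. Since entropy is nonnegative,
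\[
\Delta(\hs)\le-\tr\left(\mathcal{W}^{\otimes n}(\hs)\log\hth_w^{\otimes n}\right)=\mathcal{O}(n).
\]
Convexity of $\Delta$ and \eqref{eq:haar} now give \eqref{eq:hide}.
\end{IEEEproof}

\section{Codes with a Photon Cutoff}\label{ap:code}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:code}]
Let $J$ denote mutual information in case (i) and coherent information in case (ii). Define the cutoff channel
\[
\mathcal{T}_x(\hr)=\hat\Pi_x\hr\,\hat\Pi_x+\tr\left[(\hat I-\hat\Pi_x)\hr\right]\proj{\mathbf 0},
\]
where $\ket{\mathbf 0}$ is the vacuum. If the photon number exceeds $x$ with probability $p$, then by gentle measurement $\mathcal{T}_x$ moves the joint state with any reference by at most $2\sqrt p+p$ in trace norm. It leaves the state of the reference unchanged, and a classical reference stays classical.

Choose $a>N(\hs)$ with $J>ra$. Apply $\mathcal{T}_x$, with $x=\ell a$, to the $j\ell$ input modes of $\hs^{\otimes\ell}$. By the weak law of large numbers, $p\to0$ as $\ell\to\infty$. By (F2), the information at Bob's output is then $\ell J-o(\ell)$. Fix $\ell$ so that this exceeds $rx$. Next apply $\mathcal{T}_y$ to Bob's modes. By (F2) again, the information still exceeds $rx$ for some finite $y$.

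The channel $\mathcal{T}_y\circ\mathcal{B}^{\otimes j\ell}$, restricted to inputs with at most $x$ photons, is finite-dimensional and does not depend on $E$. Apply (F1) to $u=\lfloor E/x\rfloor$ uses of it, at a rate slightly above $rx$. For large $E$, the resulting code has $\log M\ge rE$ and error at most $\epsilon$. It uses $j\ell u=\mathcal{O}(E)$ modes, and its inputs have at most $ux\le E$ photons.
\end{IEEEproof}

\section{Coherent Information per Photon}\label{ap:bound}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:bound}]
We simulate Bob's channel by a network in which only a fraction $\theta$ of the light can favor him over the environment.

\noindent{\bf Construction:}
Apply the following isometry to each input mode, with vacuum at all unused ports.
\begin{enumerate}
\item Split the mode into two beams, with power fractions $\theta$ and $1-\theta$.
\item Amplify the first beam by $\mathcal{A}_b$. Call the signal $S$ and the idler $Z$.
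\item Amplify the second beam by $\mathcal{A}_{2b}$. Divide both its signal and its idler on balanced beamsplitters, $\ket\alpha\mapsto\ket{\alpha/\sqrt2}\ket{\alpha/\sqrt2}$. Let $X$ consist of one half of each, and $Y$ of the other halves.
\end{enumerate}
The output is invariant under exchanging $X$ and $Y$.

On input $\ket\alpha$, the mode $S$ and the signal mode of $X$ are in the state $\hth_b\otimes\hth_b$, displaced by $\alpha$ times the vector
\[
\left(\sqrt{\theta(1+b)},\ \sqrt{(1-\theta)(b+1/2)}\right).
\]
The squared length of this vector is $b+(1+\theta)/2\ge\eta$. A beamsplitter on these two modes fixes $\hth_b\otimes\hth_b$ and rotates the vector. Choose it, independently of $\alpha$, so that the first coordinate becomes $\sqrt\eta$. Its first output is then $\mathcal{B}(\proj\alpha)$ for every $\alpha$. Hence $\mathcal{B}$ is obtained by processing $SX$ alone.

\noindent{\bf Entropy bound:}
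Apply the isometry to all $n$ modes of $\hat\psi$, and let $S,Z,X,Y$ now denote the $n$-fold systems. Their mean photon numbers are finite, and so are all entropies below. The state $\hr$ of $RSZXY$ is pure. Data processing, purity, and the exchange symmetry give
\begin{align}
I(R\rangle B^n)\le I(R\rangle SX)&=H(SX)-H(ZY)\nonumber\\
&=H(SX)-H(ZX).\label{eq:sym}
\end{align}
By (G3), a channel acting on $S$ alone takes $\hr_{SX}$ to $\hr_{ZX}$ and fixes $\hth_b^{\otimes n}$. Therefore
\[
D\left(\hr_{ZX}\middle\|\hth_b^{\otimes n}\otimes\hr_X\right)\le D\left(\hr_{SX}\middle\|\hth_b^{\otimes n}\otimes\hr_X\right).
\]
Expanding both sides with \eqref{eq:cross} yields
\[
H(SX)-H(ZX)\le\beta\left(N(\hr_S)-N(\hr_Z)\right)=\beta\theta N(\hat\psi),
\]
where the equality is the photon balance in (G3). Together with \eqref{eq:sym}, this proves the lemma.
\end{IEEEproof}

\end{document}
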